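# The Exact Limit of Non-Support Vector Screening in Pathwise SVM Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe screening rule that holds on an interval of regularization parameters allows many SVMs to be trained on one reduced training set. We determine how well $K$ such rules can perform in the worst case, for the hinge-loss SVM without an unregularized bias. Performance is measured by *resolution*: how far from the margin an unscreened instance can be. If the parameter grows by a factor $\kappa$ and $\|w\|^2$ grows by $D^2$, the best possible guarantee is exactly
$$D\sqrt{\frac1K\tanh\frac{\ln\kappa}{2K}}.$$
The lower bound holds for linear SVMs in the plane, even against rules that know the whole path. A closed-form rule, using exact solutions at the ends of suitably placed intervals, attains this value within a factor that is below $\sqrt2$ and tends to $1$ as $K/\ln\kappa$ grows. If $\kappa$ and the dimension are unrestricted, $O(\log K)$ training instances suffice for the lower bound. The same construction shows that the worst-case Euclidean length of an SVM path with $n$ instances is $2^{\Theta(n)}$ times the norm of its last solution.

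## 1. Introduction

A support vector machine (SVM) does not depend on its non-support vectors (non-SVs), so training becomes cheaper if they can be recognized beforehand. Ogawa et al. (2013), adapting the safe feature elimination of El Ghaoui et al. (2010), showed how to do this along a path of regularization parameters. Their rule encloses a piece of the path in a dome. One reduced training set then serves a whole interval of parameters, and a small number of rules cover the path. Later work found other safe regions (Wang et al., 2014; Ogawa et al., 2014) and rules based on the duality gap (Shibagaki et al., 2016). These results describe what particular rules achieve. We know of no earlier bound on what an arbitrary collection of $K$ rules can achieve.

Our main contribution is to find this limit, including its constant, for every $K$ and every ratio $\kappa$ of the extreme parameters (Theorems 3 and 4). The limit is a worst case over training sets and places no restriction on computation. For a fixed $\kappa$, the $K^{-1/2}$ resolution guaranteed by domes can be improved to order $\sqrt{\ln\kappa}/K$ and no further, and an explicit rule nearly attains the optimum (Theorem 2). As $\kappa\to\infty$, well-placed domes built from exact solutions are already optimal within a factor of two.

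One might expect the obstruction to disappear on small training sets. We show that, over a very wide parameter range, $O(\log K)$ instances in $O(\log K)$ dimensions reproduce it with the same constant. As a consequence, an SVM path can be exponentially long while remaining in a ball of constant radius (Theorem 7).

## 2. Problem Setup

Let $\{(x_i,y_i)\}_{i=1}^n$ be a training set with $x_i\in\mathbb R^d\setminus\{0\}$ and $y_i\in\{-1,1\}$. Repetitions are allowed. Only the products $z_i:=y_ix_i$ matter, and we also call them instances. As in Ogawa et al. (2013), the SVM solution is
$$w(C):=\arg\min_w\ \tfrac12\|w\|^2+C\,H(w),\qquad H(w):=\sum_i[1-z_i^\top w]_+ .\tag{1}$$
The *clearance* of instance $i$ is
$$g_i(C):=\frac{z_i^\top w(C)-1}{\|z_i\|}.$$
It is the signed distance from $w(C)$ to the hyperplane on which the instance changes status. The sets $\mathcal R,\mathcal E,\mathcal L$ contain the instances with positive, zero and negative clearance. The optimality conditions are $w=\sum_i\alpha_iz_i$ and
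$$i\in\mathcal R\Rightarrow\alpha_i=0,\qquad i\in\mathcal E\Rightarrow\alpha_i\in[0,C],\qquad i\in\mathcal L\Rightarrow\alpha_i=C.\tag{2}$$

A *rule* consists of a set $I$ of parameters and two index sets with $\tilde{\mathcal R}\subseteq\mathcal R$ and $\tilde{\mathcal L}\subseteq\mathcal L$ at every $C\in I$. All other instances are *kept* for the solver. The *resolution* of the rule is
$$\sup\{|g_i(C)|:\ i\text{ is kept},\ C\in I\},$$
or zero if nothing is kept. Thus, at each $C\in I$, a rule of resolution $\varepsilon$ has screened out every instance with $|g_i(C)|>\varepsilon$.

A *$K$-scheme* for a range $[C_{\min},C_{\max}]$ is a family of at most $K$ rules whose sets $I$ cover the range. So $K$ counts the different reduced problems given to the solver. The resolution of a scheme is the largest resolution of its rules. It is an *interval scheme* if each $I$ is an interval, as in Ogawa et al. (2013). We write
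$$\kappa:=\frac{C_{\max}}{C_{\min}},\qquad V(C):=\|w(C)\|^2,\qquad D^2:=V(C_{\max})-V(C_{\min}),$$
$$\rho(K,\kappa):=\sqrt{\frac1K\tanh\frac{\ln\kappa}{2K}}.\tag{3}$$
We assume $D>0$, since otherwise the path is constant by Lemma 1 below.

## 3. Screening Between Two Solutions

**Properties of the path.** Let $C_a<C_b$, and put $w_a=w(C_a)$, $w_b=w(C_b)$ and $\Delta=w_b-w_a$. Since $-w(C)/C$ is a subgradient of $H$ at $w(C)$, monotonicity of subgradients gives $(C_bw_a-C_aw_b)^\top\Delta\ge0$. Substituting
$$C_bw_a-C_aw_b=\tfrac{C_b-C_a}2(w_a+w_b)-\tfrac{C_b+C_a}2\Delta$$
proves the following lemma. It is a rearrangement of the DVI ball of Wang et al. (2014).

**Lemma 1.** *Let $h=\ln(C_b/C_a)$ and $\Delta V=V(C_b)-V(C_a)$. For any finite convex $H$,*
$$\|\Delta\|^2\le\frac{C_b-C_a}{C_b+C_a}\,\Delta V=\tanh(h/2)\,\Delta V.\tag{4}$$
*In particular, $V$ is nondecreasing, $w(\cdot)$ is continuous, and $2w_a^\top\Delta=\Delta V-\|\Delta\|^2\ge0$.*

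This form is useful because both $h$ and $\Delta V$ add up along the path.

**Using both endpoints.** A parameter $C\in[C_a,C_b]$ splits $h$ into $h_1+h_2$ and $\Delta V$ into $V_1+V_2$. By (4), the Cauchy–Schwarz inequality and concavity of $\tanh$ on $[0,\infty)$,
$$\|w(C)-w_a\|+\|w(C)-w_b\|\le\sum_{k=1,2}\sqrt{\tanh(h_k/2)\,V_k}\le L:=\sqrt{2\tanh(h/4)\,\Delta V}.\tag{5}$$
Hence this piece of the path lies in an ellipsoid with foci $w_a$ and $w_b$. Ellipsoids of a different kind were used for Lasso screening by Dai & Pelckmans (2012).

**Evaluating the rule.** The ellipsoid has semi-axis $L/2$ along $\Delta$ and semi-axis $\frac12\sqrt{L^2-\|\Delta\|^2}$ in the orthogonal directions. The minimum and maximum of $z_i^\top w$ on it are therefore
$$\ell_i,\ u_i=\tfrac12z_i^\top(w_a+w_b)\mp\tfrac12\sqrt{(L^2-\|\Delta\|^2)\|z_i\|^2+(z_i^\top\Delta)^2}.$$
The interval $[\ell_i,u_i]$ contains $z_i^\top w(C)$ and has length at most $L\|z_i\|$. If it also contains $1$, then $|g_i(C)|\le L$. We have proved the following.

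**Theorem 2.** *The sets $\tilde{\mathcal R}=\{i:\ell_i>1\}$ and $\tilde{\mathcal L}=\{i:u_i<1\}$ form a rule on $[C_a,C_b]$ of resolution at most $L$.*

**Kernelization.** Only inner products occur, so Theorem 2 and Theorem 3 below hold for every kernel. The endpoint margins and dual variables give $L$ and $\|\Delta\|$ in $O(n)$ time. The test then costs $O(1)$ per instance.

**Interpretation.** With its best possible feasible point, the dome of Ogawa et al. (2013) is
$$\{w:\ w_a^\top(w-w_a)\ge0,\ \|w\|\le\|w_b\|\}.$$
For $d\ge2$ its diameter is $2\sqrt{\Delta V}$, which does not use $h$. The DVI ball has diameter $(e^h-1)\|w_a\|$, which does not use $\Delta V$. The ellipsoid is small when either quantity is small.

## 4. Limits of Pathwise Screening

**Earlier work on paths.** Gärtner et al. (2012) constructed SVM paths with exponentially many bends. A count of bends does not bound the resolution or the length from below, because the pieces may be very short. Giesen et al. (2012) showed that $\Theta(1/\sqrt\varepsilon)$ solutions are needed to follow a path with objective error $\varepsilon$, with the lower bound taken over an abstract class of problems. Closest to our examples are the planar convex functions of Torralba (1996) and Bolte & Pauwels (2020), whose regularization paths have infinite length. We borrow their use of a zigzag. Our task is to produce an exactly extremal zigzag from hinge losses, and then to do so with logarithmically many instances.

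### 4.1. Placing the rules

Choosing the intervals to equalize the bound in (4) or (5) gives the upper bound. The proofs for this section are in the supplementary part after the references.

**Theorem 3.** *Every training set has an interval $K$-scheme of resolution at most $\rho(K,\kappa)D$. It also has one, consisting of the rules of Theorem 2, of resolution at most*
$$\rho(K,\kappa)\,D\,\sqrt{1+\tanh^2\frac{\ln\kappa}{4K}}.$$

Good intervals can be found without knowing the path. Start with the whole range. Whenever an interval has $L>\varepsilon D$, solve the SVM at its geometric midpoint and split it there. This reaches resolution $\varepsilon D$ after at most $3\varepsilon^{-1}\sqrt{(\ln\kappa)/2}$ splits (Supplementary A).

### 4.2. A path that defeats every scheme

**Theorem 4.** *Let $K\ge1$, $\kappa>1$ and $0<\eta<1$.*

*(a) There are a training set in $\mathbb R^2$ and a range with ratio $\kappa$ on which every interval $K$-scheme has resolution at least $(1-\eta)\rho(K,\kappa)D$. Moreover, some rule of the scheme keeps a fraction at least $1-\eta$ of the instances at a parameter where they are all non-SVs with at least that clearance.*

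*(b) There are a training set in $\mathbb R^{K+1}$ and a range with ratio $\kappa$ on which every $K$-scheme, with arbitrary sets $I$, has resolution at least $(1-\eta)\rho(K,\kappa)D$.*

In the plane, the path alternates between two rays while moving outward, and each step makes (4) tight. Among $K+1$ geometrically spaced parameters, some interval must contain two consecutive ones. Its rule must keep every instance that changes status between them. The bound therefore persists if the scheme only has to cover this finite grid.

By Theorems 3 and 4, resolution $\varepsilon D$ can be guaranteed if and only if $\rho(K,\kappa)\le\varepsilon$. The number of rules required is
$$\Theta\!\left(1+\min\{\varepsilon^{-2},\ \varepsilon^{-1}\sqrt{\ln\kappa}\}\right).$$
This order is not an artifact of normalizing by $D$. For $\kappa\ge2$, the proof also gives resolution at least $0.83\,\rho(K,\kappa)D$ in both settings, on examples with $\|w(C_{\max})\|\le1.5D$.

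### 4.3. Logarithmically many instances

The examples above use a new instance, in many copies, for every step. To avoid this, we make the SVM count its steps in base $B$. We construct two functions of a loss budget $s$ that are described by few linear inequalities and increase by one in turn as $s$ passes through exponentially many scales. The idea of analyzing a linear program through the exponents of a large parameter comes from Allamigeon et al. (2018). The idea of obtaining many linear pieces by repeated folding goes back at least to Ben-Tal & Nemirovski (2001).

**The counter.** Fix an even $B\ge2$ and an integer $m\ge1$. For $t>1$ and $1\le\ell\le m$, put
$$E_\ell=(2B-1)^{\ell-1},\quad T_\ell=t^{E_\ell},\quad \mu^+_{\ell a}=\lceil aB^{\ell-1}/2\rceil,\quad \mu^-_{\ell a}=\lfloor aB^{\ell-1}/2\rfloor .$$
All minima below are over $a\in\{0,\dots,B-1\}$. Starting from $c_m=1$ and $r_m=s$, define for $\ell=m,\dots,1$
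$$c_{\ell-1}=\min_a\big(T_\ell^{a}c_\ell+T_\ell^{-a-1}r_\ell\big),\qquad r_{\ell-1}=\min_a\big(T_\ell^{a}c_\ell+T_\ell^{-a}r_\ell\big).\tag{6}$$
Starting from $f_0^\pm=0$, define for $\ell=1,\dots,m$
$$f_\ell^\pm=\min_a\big(\mu^\pm_{\ell a}c_\ell+T_\ell^{-a}f^\pm_{\ell-1}+T_\ell^{-2a-1}r_\ell\big).\tag{7}$$
Let $F^\pm(s):=f_m^\pm$. The pass (6) reads the digits of $\log_t s$, and the pass (7) adds up their values. For an integer $k=\sum_\ell b_\ell B^{\ell-1}$ with digits $0\le b_\ell<B$, let $\sigma(k):=2\sum_\ell b_\ell E_\ell$. This is strictly increasing in $k$.

**Lemma 5.** *For $0\le k<B^m$ and any fixed $e_0\in(0,1)$, as $t\to\infty$,*
$$F^+(t^{\sigma(k)+e_0})\to\lceil k/2\rceil,\qquad F^-(t^{\sigma(k)+e_0})\to\lfloor k/2\rfloor .$$

**From the counter to an SVM.** We let $F^+$ and $F^-$ control the positions of two half-planes. As the budget decreases, the half-planes move outward in turn. The point of their intersection nearest to the origin then alternates between two rays.

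**Lemma 6.** *Let $1\le K<B^m$ and $\delta>0$, and define $\theta\in(0,\pi/2)$ by $\cos\theta=1-\delta/(1+K\delta)$. Put $\nu_j=(1,0)$ for even $j$, $\nu_j=(\cos\theta,\sin\theta)$ for odd $j$, and $p_j=(1+j\delta)\nu_j$. For every $\beta>0$ there are $4Bm+5$ instances in $\mathbb R^{4m+4}$, all with nonnegative second coordinate, and parameters $C_0<\dots<C_K$ such that*
$$\|w(C_j)-(p_j,0)\|<\beta\qquad(0\le j\le K).$$

Let $\Lambda(n,d)$ be the supremum of the Euclidean length of the path divided by $\|w(C_{\max})\|$, over all ranges and all sets of at most $n$ instances in $\mathbb R^d$.

**Theorem 7.**

*(a) Let $K\ge1$, $0<\eta<1$ and $m=\lceil\log_2(K+1)\rceil$. There are $8m+6$ instances in $\mathbb R^{4m+4}$ and a range on which every interval $K$-scheme has resolution at least $(1-\eta)D/\sqrt K$. With at most $\log_3K$ instances, resolution zero is always attainable.*

*(b) The quantity $\sup_d\Lambda(n,d)$ is $\Omega(2^{n/16})$ and at most $3^{n/2}$. For $d\ge20$ and $n\ge2d$,*
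$$\ln\Lambda(n,d)=\Theta\big(d\ln(n/d)\big).$$

Since $\rho(K,\kappa)<K^{-1/2}$, part (a) has the optimal constant as well as the optimal order of $n$. The ranges in these examples are extremely wide. This is unavoidable: for fixed $\eta$, Theorem 3 forces $\ln\kappa=\Omega(K)$ in part (a).

## 5. Numerical Illustration

The experiments of Ogawa et al. (2013) use $\kappa=10^4$ and $K=20$. Table 1 evaluates the guarantees for that range, with exact reference solutions. The entries come from the formulas above and are not measurements.

*Table 1. Guaranteed resolution for $\kappa=10^4$. Here $R=\|w(C_{\max})\|\ge D$. The first two rows are the guarantees obtained from the diameters of the regions.*

| Rules | $K=20$ | $K=100$ |
|---|---|---|
| Domes with equal $\Delta V$ | $0.447\,D$ | $0.200\,D$ |
| DVI balls on a geometric grid | $0.585\,R$ | $0.0965\,R$ |
| Ellipsoids (Theorem 3) | $0.1071\,D$ | $0.02146\,D$ |
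| Limit for all rules (Theorem 4) | $0.1064\,D$ | $0.02145\,D$ |

With twenty rules, no method can improve on the worst-case guarantee of the ellipsoids by more than $0.7\%$.

## 6. Conclusions and Discussions

We found the exact worst-case trade-off between the number of screening rules and their resolution, together with a closed-form rule that nearly attains it. Over wide ranges, logarithmically many instances already produce the worst case.

The lower bounds concern reduced training sets that are shared between parameters. They do not bound running time, and they do not restrict a method that builds a new rule at every parameter. They use the linear kernel and adversarial data, so particular kernels or distributions may behave better. An unregularized bias is not covered. The exact growth rate of $\sup_d\Lambda(n,d)$ remains open.

## Supplementary

### A. Proof of Theorem 3

Let $\varphi(h)$ be either $\tanh(h/2)$ or $2\tanh(h/4)$, and put $b=\varphi((\ln\kappa)/K)\,D^2/K$. Starting at $C_{\min}$, form consecutive closed intervals, each as long as possible subject to $\varphi(h_k)\Delta V_k\le b$.

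Suppose that $K$ intervals do not reach $C_{\max}$. By continuity, equality holds for each of them, and $\sum_kh_k<\ln\kappa$. Since $\varphi$ is concave and strictly increasing,
$$K\sqrt b=\sum_k\sqrt{\varphi(h_k)\Delta V_k}\le D\Big(\sum_k\varphi(h_k)\Big)^{1/2}<D\sqrt{K\varphi((\ln\kappa)/K)}=K\sqrt b,$$
a contradiction.

For the first choice of $\varphi$, keep exactly the instances whose clearance vanishes somewhere on the interval. All other clearances have constant sign there, so this is a rule. Its resolution is at most the diameter of that piece of the path, which is at most $\sqrt b=\rho(K,\kappa)D$ by (4). For the second choice, apply Theorem 2 and the identity $2\tanh x=(1+\tanh^2x)\tanh2x$. ∎

*The bisection bound.* We use the counting argument of Birman & Solomjak (1967). At depth $j$ we have $L^2\le2^{-j-1}(\ln\kappa)\Delta V$, and the values $\Delta V$ sum to at most $D^2$. Put $Y=\varepsilon^{-1}\sqrt{(\ln\kappa)/2}$. Then at most $\min\{2^j,Y^22^{-j}\}$ intervals are split at depth $j$. If $Y<1$, there are no splits. Otherwise, let $a$ be the power of two in $(Y/2,Y]$. The total is at most $2a+Y^2/a\le3Y$.

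### B. Proof of Theorem 4

We first record a lemma that is also used in part E. Let $\mathbf e_2$ be the second coordinate vector. We call $\mathbf e_2/\beta$ the *wall* instance. Its clearance at $w$ is $\mathbf e_2^\top w-\beta$.

**Lemma 8.** *Let $P$ be the objective in (1) at a fixed $C$, and suppose that its minimizer $w$ satisfies $\mathbf e_2^\top w>-\beta$. After any positive number of walls is added, the new minimizer $w'$ satisfies*
$$\tfrac12\|w'-w\|^2\le P(w+2\beta\mathbf e_2)-P(w).$$
*If $\mathbf e_2^\top w<\beta$, the walls are not in $\mathcal R$ at $w'$.*

*Proof.* The new objective $P'$ satisfies $P'\ge P$, with equality at $w+2\beta\mathbf e_2$. By strong convexity,
$$P(w)+\tfrac12\|w'-w\|^2\le P(w')\le P'(w')\le P(w+2\beta\mathbf e_2).$$
If the walls are in $\mathcal R$, then $P'=P$ near $w'$. Hence $w'=w$ and $\mathbf e_2^\top w>\beta$. ∎

**A weighted SVM.** Let $q=\kappa^{1/K}$ and $\tau=(q-1)/(q+1)$, so that $\rho(K,\kappa)^2=\tau/K$. Fix $\lambda\in(1,q)$ and define
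$$c=\frac{q+\lambda^2}{\lambda(q+1)},\qquad A=\frac{q^2-\lambda^2}{q+1}>0.$$
Direct calculation gives
$$1-c=\frac{(\lambda-1)(q-\lambda)}{\lambda(q+1)}>0,\qquad q-\lambda c=\lambda(qc-\lambda)=A.\tag{8}$$
Choose unit vectors $\nu_0,\dots,\nu_K$ as follows.

- For (a), let $\nu_j=(1,0)$ for even $j$ and $\nu_j=(c,\sqrt{1-c^2})$ for odd $j$.
- For (b), take vectors in $\mathbb R^{K+1}$ whose pairwise inner products all equal $c$. They exist because $0<c<1$.

Put $p_j=\lambda^j\nu_j$, and define instances and positive weights by
$$\zeta_l=\frac{q\nu_l-\lambda\nu_{l+1}}{A\lambda^l},\quad\pi_l=\frac{A\lambda^{2l}}{q^{l+1}}\quad(0\le l<K),\qquad\zeta_K=\frac{\nu_K}{\lambda^K},\quad\pi_K=\frac{\lambda^{2K}}{q^K}.$$
We claim that
$$\zeta_l^\top p_j\le1\quad(j\le l),\qquad\zeta_l^\top p_j\ge1\quad(j>l).\tag{9}$$
This is clear for $l=K$. For $l<K$, (8) gives $\zeta_l^\top p_l=\zeta_l^\top p_{l+1}=1$. In case (a), the other values follow from $p_{j+2}=\lambda^2p_j$. In case (b), the other values are $\lambda^{j-l}(q-\lambda)c/A$, and (8) gives $A/\lambda<(q-\lambda)c<A$. This proves (9).

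For $l<K$ we have $\pi_l\zeta_l=p_l/q^l-p_{l+1}/q^{l+1}$, and $\pi_K\zeta_K=p_K/q^K$. Hence $p_j=q^j\sum_{l\ge j}\pi_l\zeta_l$. Together with (9), this is the optimality condition for
$$p_j=\arg\min_w\ \tfrac12\|w\|^2+q^jH_0(w),\qquad H_0(w)=\sum_l\pi_l[1-\zeta_l^\top w]_+ .$$

**Removing the weights.** Take $\lceil N\pi_l\rceil$ copies of each $\zeta_l$, together with any finite list of further instances that does not depend on $N$. Put $C_j=q^j/N$, so that $[C_0,C_K]$ has ratio $\kappa$. The function $H/N-H_0$ is $O(1/N)$-Lipschitz. Adding an $\epsilon$-Lipschitz function to a $1$-strongly convex function moves the minimizer by at most $2\epsilon$. Therefore $w(C_j)\to p_j$ as $N\to\infty$.

In any $K$-scheme, some rule covers two of the parameters $C_0,\dots,C_K$. In an interval scheme, some rule covers two consecutive ones.

**Part (a).** Fix a small $\beta>0$, and choose $N$ with $\|w(C_j)-p_j\|<\beta$ for all $j$. Then add enough walls to make up a $1-\eta$ fraction of the training set. The objectives without walls are Lipschitz on bounded sets, uniformly in $N$. By Lemma 8, each solution moves by $O(\sqrt\beta)$, whatever the number of walls.

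At even $j$, the walls are not in $\mathcal R$. At odd $j$, their clearance is at least $\sqrt{1-c^2}-O(\sqrt\beta)>0$. A rule covering consecutive parameters must therefore keep them. As $\beta\to0$, we have $D^2\to\lambda^{2K}-1$. Finally, (8) gives
$$\lim_{\lambda\downarrow1}\frac{1-c^2}{\lambda^{2K}-1}=\frac\tau K .$$
Choosing first $\lambda$ close to $1$ and then $\beta$ small proves (a).

**Part (b).** For each pair $j<k$, let $v=(p_k-p_j)/\|p_k-p_j\|$. Lemma 1, applied to $H_0$, gives $v^\top p_j\ge0$. Include $v/(v^\top p_j+\beta)$ in the list of further instances. Its clearance is $-\beta$ at $p_j$ and $\|p_k-p_j\|-\beta$ at $p_k$. For small $\beta$ and large $N$, a rule covering $C_j$ and $C_k$ must keep it. Moreover,
$$\|p_k-p_j\|^2=(\lambda^k-\lambda^j)^2+2\lambda^{j+k}(1-c)\ge\|p_1-p_0\|^2=\tau(\lambda^2-1).$$
Up to an error that vanishes as $N\to\infty$ and then $\beta\to0$, the resolution divided by $D$ is therefore at least
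$$\sqrt{\frac{\tau(\lambda^2-1)}{\lambda^{2K}-1}}.\tag{10}$$
This tends to $\rho(K,\kappa)$ as $\lambda\downarrow1$. ∎

The last argument also applies to consecutive pairs in the plane. If $\kappa\ge2$, we may take $\lambda^{2K}=2$. Then $D\to1$, $\|w(C_K)\|\to\sqrt2$, and (10) is at least $\sqrt{\ln2}\,\rho(K,\kappa)>0.83\,\rho(K,\kappa)$. This proves the remark in Section 4.2.

### C. Proof of Lemma 5

Write $\sim$ when a ratio tends to $1$. Put $e_\ell=e_0+2\sum_{j\le\ell}b_jE_j$. Since $2(B-1)\sum_{j<\ell}E_j=E_\ell-1$, we have $0<e_{\ell-1}<E_\ell$.

**The first pass.** We show by downward induction that $r_\ell/c_\ell\sim t^{e_\ell}$. This holds for $\ell=m$. Assume it for $\ell$, and write $T=T_\ell$, $b=b_\ell$ and $r_\ell=c_\ell T^{2b}\xi$. Then $\xi\sim t^{e_{\ell-1}}$, so $\xi\to\infty$ and $\xi/T\to0$. By (6),
$$\frac{c_{\ell-1}}{T^bc_\ell}=\min_a\Big(T^{a-b}+T^{b-a}\frac\xi T\Big),\qquad\frac{r_{\ell-1}}{T^bc_\ell\,\xi}=\min_a\Big(\frac{T^{a-b}}\xi+T^{b-a}\Big).$$
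In both minima, the term $a=b$ tends to $1$ and every other term tends to infinity. Thus $c_{\ell-1}\sim T^bc_\ell$ and $r_{\ell-1}/c_{\ell-1}\sim\xi$, which completes the induction.

**The second pass.** Fix a sign and omit it from the notation. Put $v_\ell=\sum_{j\le\ell}\mu_{j,b_j}$. Because $B$ is even, $v_\ell$ is $\frac12\sum_{j\le\ell}b_jB^{j-1}$ rounded up or down according to the sign.

We show that $f_\ell/c_\ell\to v_\ell$. This holds for $\ell=0$. By (7) and the induction hypothesis,
$$\frac{f_\ell}{c_\ell}=\min_a\Big(\mu_{\ell a}+T^{b-a}\big(v_{\ell-1}+o(1)\big)+T^{2(b-a)}\frac\xi T\Big),$$
where all three summands are nonnegative. The expression tends to infinity for $a<b$, to $v_\ell$ for $a=b$, and to $\mu_{\ell a}$ for $a>b$.

It remains to check that $\mu_{\ell a}\ge v_\ell$ when $a>b$. For $\ell=1$, this is monotonicity in $a$. For $\ell\ge2$, it follows from $\mu_{\ell a}-\mu_{\ell b}\ge B^{\ell-1}/2\ge v_{\ell-1}$. Since $c_m=1$, the case $\ell=m$ is the lemma. ∎

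### D. Proof of Lemma 6

All limits are for $t\to\infty$. The constants $M$, $G$ and $\gamma$ below are chosen, in this order, as functions of $t$.

**Linear inequalities.** Let $X=(\omega,s,v)$, where $\omega\in\mathbb R^2$, $s\in\mathbb R$, and $v\in\mathbb R^{4m}$ lists free variables $c_{\ell-1},r_{\ell-1},f_\ell^+,f_\ell^-$ for $1\le\ell\le m$. Replace each equation in (6) and (7) by the $B$ inequalities saying that the left side is at most each term of the minimum. Add the two inequalities
$$\nu_1^\top\omega\ge1+\delta(B^m-1-2f_m^+),\qquad\nu_0^\top\omega\ge1+\delta(B^m-2-2f_m^-).\tag{11}$$
Let $\operatorname{viol}(X)$ be the largest signed violation of these $4Bm+2$ inequalities.

For $0\le j\le K$, put $k=B^m-1-j$. If $f_m^+=\lceil k/2\rceil$ and $f_m^-=\lfloor k/2\rfloor$, then for either parity of $j$, (11) becomes
$$\nu_j^\top\omega\ge1+j\delta,\qquad\nu_{j+1}^\top\omega\ge1+(j-1)\delta.\tag{12}$$
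The point $p_j$ satisfies (12), because $(1+j\delta)(1-\cos\theta)\le\delta$.

All coefficients in (6) and (7) are nonnegative. Hence $F^\pm$ is nondecreasing on $\mathbb R$. Also, by induction in the order of evaluation, there is a constant $\Gamma(t)\ge1$ such that, for all $\epsilon\ge0$,
$$\operatorname{viol}(X)\le\epsilon\ \Longrightarrow\ f_m^\pm\le F^\pm(s)+\Gamma(t)\,\epsilon .$$
Put $S=t^{\sigma(B^m-1)+1}$, $M=tS\,\Gamma(t)$ and
$$\Psi(X)=\max\{0,\ s,\ M\operatorname{viol}(X)\}.$$
Then
$$\Psi(X)\le S\ \Longrightarrow\ \operatorname{viol}(X)\le1/t\ \text{ and }\ f_m^\pm\le F^\pm(s)+1/t.\tag{13}$$

**The training set.** Write $\Psi(X)=\max_i(\phi_i-\psi_i^\top X)$ with $1\le i\le4Bm+4$, and choose $G>\max_i|\phi_i|$. We express this maximum through hinge losses and one auxiliary scalar $\chi$, in the manner of Rockafellar & Uryasev (2000).

For $\gamma>0$, write the SVM weight vector as $w=(\omega,\gamma s,\gamma v,\gamma\chi)\in\mathbb R^{4m+4}$. Define $4Bm+5$ instances by the linear forms
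$$z_0^\top w=-\frac\chi{2G},\qquad z_i^\top w=\frac{\chi+\psi_i^\top X}{G+\phi_i}.$$
The only nonzero second coordinate comes from the first inequality in (11), and it is positive. Since $0<G+\phi_i<2G$,
$$H(w)=\Big[1+\frac\chi{2G}\Big]_++\sum_{i\ge1}\frac{[G+\phi_i-\psi_i^\top X-\chi]_+}{G+\phi_i}\ \ge\ \frac32+\frac{\Psi(X)}{2G},\tag{14}$$
with equality when $\chi=G+\Psi(X)$. Set $C_j=2G\,t^{-\sigma(k)-1/2}$. These parameters increase with $j$.

**A comparison point.** For each $j$, take $s=t^{\sigma(k)+1/4}$, give $v$ the exact values from (6) and (7), and put $\chi=G+s$. By Lemma 5, the inequalities (11) tend to (12). Both $\nu_0^\top p_j$ and $\nu_1^\top p_j$ are positive, so some $\omega=(1+o(1))p_j$ satisfies (11). At this point $\Psi(X)=s$.

Choose $\gamma$ so that $\gamma\|(s,v,\chi)\|\le1/t$ at all $K+1$ comparison points. The objective (1) at the $j$th point is then $\frac32C_j+\frac12\|p_j\|^2+o(1)$.

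**The optimal solution.** By (14), the solution $w=w(C_j)$ and its corresponding $X$ satisfy
$$\tfrac12\|w\|^2+t^{-\sigma(k)-1/2}\,\Psi(X)\le\tfrac12\|p_j\|^2+o(1).$$
Both terms on the left are nonnegative. Hence $\|w\|\le\|p_j\|+o(1)$, and for large $t$,
$$s\le\Psi(X)\le t^{\sigma(k)+3/4}\le S.$$
By (13), monotonicity of $F^\pm$, and Lemma 5 with $e_0=3/4$, we obtain
$$f_m^+\le\lceil k/2\rceil+o(1),\qquad f_m^-\le\lfloor k/2\rfloor+o(1).$$
Since (11) is violated by at most $1/t$, it follows that $\nu_j^\top\omega\ge1+j\delta-o(1)=\|p_j\|-o(1)$. Therefore
$$\|w-(p_j,0)\|^2=\|w\|^2-2\|p_j\|\,\nu_j^\top\omega+\|p_j\|^2\le o(1).$$
Taking $t$ large proves the lemma. ∎

### E. Proof of Theorem 7

**Lower bound in (a).** Apply Lemma 6 with $B=2$, use the range $[C_0,C_K]$, and add one wall. Before this addition, $H$ is nonincreasing in the second coordinate. The right side in Lemma 8 is thus at most $2\beta\|w\|+2\beta^2$, and each solution moves by $O(\sqrt\beta)$.

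The wall is not in $\mathcal R$ at even $j$, and its clearance is at least $\sin\theta-O(\sqrt\beta)$ at odd $j$. Some rule covers two consecutive parameters and must keep it. As $\beta\to0$, we have $D^2\to K\delta(2+K\delta)$, and
$$\frac{\sin^2\theta}{K\delta(2+K\delta)}=\frac{1+\cos\theta}{K(1+K\delta)(2+K\delta)}\longrightarrow\frac1K\qquad(\delta\to0).$$
Choosing first $\delta$ and then $\beta$ small gives the claim.

**Lower bounds in (b).** Apply Lemma 6 with $K=B^m-1$ and $\delta=1/K$. Then $\|p_K\|=2$ and $\sin^2\theta\ge3/(4K)$. Each of the $K$ steps has length at least $\sin\theta$. Letting $\beta\to0$ gives
$$\Lambda(n,d)\ge\tfrac14\sqrt{3(B^m-1)}\qquad\text{if }n\ge4Bm+5,\ d\ge4m+4.\tag{15}$$
The choice $B=2$, $m=\lfloor(n-5)/8\rfloor$ yields $\Omega(2^{n/16})$.

For $d\ge20$ and $n\ge2d$, take $m=\lfloor d/4\rfloor-1$ and $B=2\lfloor n/(2d)\rfloor$. Then $4Bm+5\le B(d-4)+5\le n$. Also $m\ge d/7$, $B\ge\max\{2,n/(2d)\}\ge\sqrt{n/d}$ and $B^m\ge16$. So (15) gives $\ln\Lambda(n,d)=\Omega(d\ln(n/d))$.

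**Upper bounds.** Fix a partition $(\mathcal R,\mathcal E,\mathcal L)$. The triples $(C,w,\alpha)$ that have this partition and satisfy the optimality conditions form a convex set. Since $w(C)$ is unique, the partition occurs on a single interval of parameters, possibly a point, and $w(\cdot)$ is affine there.

The number $J$ of partitions that occur is at most the number of faces in an arrangement of $n$ hyperplanes in $\mathbb R^d$. The standard face count gives $J\le\sum_{i\le d}2^i\binom ni$. This is at most $3^n$, and at most $(2en/d)^d$ when $n\ge d$.

Keeping only $\mathcal E$ on each of these intervals gives resolution zero with at most $3^n$ rules, which completes (a). By (4), each affine piece has length at most $\sqrt{\Delta V}$. By the Cauchy–Schwarz inequality, the total length is at most $\sqrt J\,D\le\sqrt J\,\|w(C_{\max})\|$, which completes (b). ∎
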